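# SECOND-ORDER STABILITY OF PERTURBATION MAPS IN SMOOTH CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability of second-order contingent derivatives of perturbation maps for finite-dimensional vector optimization problems whose data are jointly convex and have Lipschitz second derivatives. The constraints consist of a polytope and of convex inequalities whose right-hand sides are among the parameters. No second-order sufficient condition, uniqueness or strict complementarity is assumed. Consider a bounded part of the frontier on which the multipliers are bounded and the weights stay away from the boundary of the dual cone. We prove that a uniform change of size $\varepsilon$ in the data, under fixed smoothness bounds, changes the second-order derivative there by $O(\varepsilon^\beta)$ outside a set of measure $O(\varepsilon^\beta)$. The exponent $\beta>0$ depends only on the dimensions, and it must decay at least exponentially with the number of variables. Under the same assumptions we obtain a quantitative form of Alexandrov's theorem for the frontier.

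*2020 Mathematics Subject Classification.* 90C25, 90C29, 90C31.

*Key words and phrases.* Set-valued perturbation map, second-order contingent derivative, second-order stability, degenerate convex program, partial regularity.

## 1. Introduction

A sensitivity coefficient is useful only if it survives small errors in the model from which it was computed. For convex problems, first derivatives of the optimal value have this property wherever they exist. Second derivatives of convex functions do not. The functions $t^2+\varepsilon\sin(t/\sqrt\varepsilon)$ tend uniformly to $t^2$, but their second derivatives do not converge even in measure. One might hope that smoothness of the data excludes such behavior. However, minimization destroys smoothness when the problem is degenerate.

To be specific, we consider the vector optimization problem

$$\operatorname{Min}_C f(w,a)\quad\text{subject to}\quad w\in H(x):=\{w\mid (w,a)\in Z,\ g(w,a)\le b\},\tag{1.1}$$

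where $x=(a,b)$ is the parameter, $Z$ is a polytope and $C$ is the ordering cone. The feasible value map and the perturbation map are

$$G(x):=\{f(w,a)\mid w\in H(x)\},\qquad Q(x):=\operatorname{Min}_C G(x).$$

Tanino [16], [17] and Shi [15] related the first-order derivatives of $Q$ to those of $G$. Khan and Ward [10] carried these relations to second order and gave conditions under which $D^2Q=\operatorname{Min}_C D^2G$. They pointed out that they had left second-order stability aside, apart from one semicontinuity result at a fixed base point. Later work, such as [4] and [18], treats higher-order derivatives and solution maps, again for a fixed problem.

For scalar problems, continuous dependence of second derivatives is classically derived from the implicit function theorem under nondegeneracy conditions (see [5]). Without such conditions, Alexandrov's theorem [1] provides second derivatives almost everywhere, but it gives no rate and no stability. The results closest to ours concern shadows of convex bodies. Kiselman [11] showed that a plane shadow of a convex body in $\mathbb R^3$ with $C^{2,1}$ boundary has a twice differentiable boundary, which may fail to be $C^2$ even for a $C^\infty$ body. Sedykh [14] showed that twice differentiability can fail in higher dimensions. Ancona [2] obtained formulas for second derivatives of marginal functions. Quantitative Sard theorems [19] control degenerate points, but they require an order of smoothness that grows with the number of variables.

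Our objective is a second-order stability theory without nondegeneracy conditions. We assume that $f$ and $g$ are jointly convex and have Lipschitz second derivatives. The graph of $G+C$ is then the epigraph of a convex function $\varphi$ of $d$ variables, and $\nabla\varphi$ and $\nabla^2\varphi$ determine $D^2Q$ at normally minimal points where they exist. We work on bounded sets where the multipliers are bounded. Unless $C$ is the Pareto cone, the weights must also stay away from the boundary of the dual cone. For an explicit $\alpha>0$ depending only on the dimensions, we prove the following.

- Outside a set of measure $O(\delta^\alpha)$, the second-order Taylor remainder of $\varphi$ is at most $|h|^{2+\alpha}$ for all $|h|\le\delta$ (Theorem 4.1).
- If two problems with the same smoothness bounds have uniformly $\varepsilon$-close data, then their second derivatives are $O(\varepsilon^{\alpha/3})$-close outside a set of measure $O(\varepsilon^{\alpha/3})$ (Theorem 4.2 and Corollary 4.3).
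- On open regions of this kind, the points without an expansion with remainder $O(|h|^{2+\alpha})$ form a set of Hausdorff dimension at most $d-\alpha$ (Theorem 4.4).

The constants are uniform over the class of problems. To our knowledge these results are new even for a single objective. We also show that, with $N$ variables, no stability exponent larger than $3^{-N}$ is possible (Theorem 4.7).

The paper is organized as follows. Section 2 fixes the setting. Section 3 proves the main estimate for a Moreau envelope. Section 4 contains the stability theorems and examples.

## 2. Preliminaries

All spaces are Euclidean. We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin and $\operatorname{meas}$ for Lebesgue measure. A function is called *twice differentiable* at a point if it is finite nearby and has a second-order Taylor expansion there.

Let $C\subset\mathbb R^m$ be a nonzero, pointed, closed and convex cone, with positive dual cone $C^+$. We choose coordinates so that $e_m=(0,\dots,0,1)\in C$, and we write $y=(y',y_m)$. A point $y\in D$ belongs to $\operatorname{Min}_C D$ if $D\cap(y-C)=\{y\}$.

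**Definition 2.1** (see [10]). Let $\mathcal F$ be a set-valued map and let $(\bar x,\bar y)\in\operatorname{gph}\mathcal F$. The second-order contingent derivative in the direction $(\bar u,\bar v)$ is defined as follows: $y\in D^2\mathcal F(\bar x,\bar y,\bar u,\bar v)(x)$ if there are $t_k\downarrow0$ and $(x_k,y_k)\to(x,y)$ with

$$\bar y+t_k\bar v+t_k^2y_k\in\mathcal F(\bar x+t_k\bar u+t_k^2x_k).$$

In (1.1), let $w\in\mathbb R^n$, $a\in\mathbb R^p$ and $b\in\mathbb R^l$, where $p=0$ and $l=0$ are allowed. Put

$$z=(w,a),\qquad N=n+p\ge1,\qquad d=p+l+m-1\ge1.$$

The following assumption is in force throughout.

**(A)** The set $Z\subset\mathbb R^N$ is a nonempty polytope. On $U=\{z\mid\operatorname{dist}(z,Z)<1\}$, the map $f$ is $C$-convex and the components of $g$ are convex. The maps $f$ and $g$ and their first and second derivatives are bounded by $M$ on $U$, and the second derivatives are $M$-Lipschitz.

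For $\xi=(x,y')\in\mathbb R^d$ we define the *frontier function*

$$\varphi(\xi)=\inf\{r\mid (y',r)\in G(x)+C\}.$$

To describe it by duality, we set

$$\Sigma=\{\mu\in\mathbb R^{m-1}\mid(\mu,1)\in C^+\},\qquad S_C=\mathbb R^p\times\mathbb R^l_+\times\Sigma .$$

Elements $s\in S_C$ are called *multipliers*, and the component of $s$ in $\Sigma$ is its *weight*. Put

$$F(z)=(a,g(z),f_1(z),\dots,f_{m-1}(z)),\qquad \ell(z,s)=f_m(z)+\langle s,F(z)\rangle,\qquad W(s)=\min_{z\in Z}\ell(z,s).$$

The function $\ell(\cdot,s)$ is convex on $U$ for every $s\in S_C$, and $W$ is finite and concave. For a nonempty closed convex set $S\subset S_C$, define

$$\varphi_S(\xi)=\sup_{s\in S}\{W(s)-\langle s,\xi\rangle\}.\tag{2.1}$$

**Lemma 2.2.** *The function $\varphi_S$ is proper, closed and convex, and $-s\in\partial\varphi_S(\xi)$ if and only if $s$ attains the supremum in (2.1). Moreover, $\varphi=\varphi_{S_C}$ and $\operatorname{gph}(G+C)=\operatorname{epi}\varphi$.*

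*Proof.* The function $\varphi_S(-\,\cdot)$ is the conjugate of the restriction of $-W$ to $S$, which gives the first assertion.

The positive multiples of the vectors $(\mu,1)$, $\mu\in\Sigma$, include $\operatorname{int}C^+$ and are therefore dense in $C^+$. Hence $(y',r)\in G(x)+C$ if and only if some $z\in Z$ satisfies

$$\sup_{s\in S_C}\{\ell(z,s)-\langle s,\xi\rangle\}\le r .$$

The minimum of the left side over the compact set $Z$ is attained. By the minimax theorem it equals $\varphi_{S_C}(\xi)$. $\square$

**Definition 2.3.** A compact set $\Lambda\subset S_C$ is *admissible* if $C=\mathbb R^m_+$, or if the weights of all its elements lie in $\operatorname{int}\Sigma$. For such a set and for $R>0$ we put

$$\Omega=\Omega(R,\Lambda)=\{\xi\in\mathbb B_R\mid\partial\varphi(\xi)\cap(-\Lambda)\neq\emptyset\}.$$

For the Pareto cone, every compact subset of $\operatorname{int}\operatorname{dom}\varphi$ lies in a set of this form. We will use the exponents

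$$\kappa=12N+20,\qquad\gamma=\frac1{6\kappa^{N+1}},\qquad\theta=\frac{\gamma}{d+2},\qquad\alpha=\frac\theta5 .\tag{2.2}$$

**Definition 2.4.** Let $0<\delta<1$. A point $\xi$ is *$\delta$-regular* for a convex function $\phi$ if $\phi$ is twice differentiable at $\xi$, $\|\nabla^2\phi(\xi)\|\le\delta^{-\alpha}$, and

$$\big|\phi(\xi+h)-\phi(\xi)-\langle\nabla\phi(\xi),h\rangle-\tfrac12\langle\nabla^2\phi(\xi)h,h\rangle\big|\le|h|^{2+\alpha}\qquad(|h|\le\delta).$$

At such a point, $\phi$ exceeds its linearization by at most $2\delta^{2-\alpha}$ on $\xi+\mathbb B_\delta$. The subgradient inequality then gives

$$\partial\phi(\xi+\mathbb B_{\delta/2})\subset\nabla\phi(\xi)+\mathbb B_{4\delta^{1-\alpha}}.\tag{2.3}$$

We close this section with two standard facts.

**(F1)** (Riesz's maximal inequality [12].) Let $\Phi:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with total increase $V$, and let $\lambda>0$. The set of $t$ such that $|\Phi(t')-\Phi(t)|>\lambda|t'-t|$ for some $t'$ has measure at most $2V/\lambda$.

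**(F2)** If a polynomial of degree at most two is bounded in absolute value by $\eta$ on $\xi+\mathbb B_r$, then its gradient at $\xi$ has norm at most $\eta/r$ and its Hessian has norm at most $4\eta/r^2$. This follows by taking central differences.

## 3. Auxiliary results

We begin with a lemma on functions of one variable. It removes an additive error from a lower bound on increments. Given $\chi:\mathbb R\to\mathbb R$ and $0<\rho<1$, we call a set *straight with slope $\tau$* if

$$|\chi(t')-\chi(t)-\tau(t'-t)|\le\sqrt\rho\,|t'-t|$$

for any two of its points.

**Lemma 3.1.** *Let $\chi$ be 1-Lipschitz, and let $E_1,\dots,E_k$ be measurable subsets of an interval $J$ of length $r$. Let $\tau_1,\dots,\tau_k\in[0,1]$ and $0\le\eta\le\rho^3r/(2k^3)$. Assume that, for $t<t'$,*

$$\chi(t')-\chi(t)\le(\max\{\tau_i,\tau_j\}+\rho)(t'-t)\qquad(t\in E_i,\ t'\in E_j),\tag{3.1}$$

$$\chi(t')-\chi(t)\ge(\tau_i-\rho)(t'-t)-\eta\qquad(t,t'\in E_i).\tag{3.2}$$

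*Then $E=\bigcup_iE_i$ can be covered, up to a set of measure at most $30\sqrt\rho\,r$, by at most $2k^3/\rho^2$ straight sets.*

*Proof.* Partition $J$ into $\lceil k^2/\rho^2\rceil$ intervals of equal length $\lambda$. Then $k^2\lambda\le\rho^2r$ and $k\eta\le\rho\lambda$.

Fix $i,j$ with $\tau_j-\tau_i>3\rho$. Suppose that two intervals of the partition, whose left endpoints are at distance $D$, both meet $E_i$ and $E_j$. Between these intervals, apply (3.1) to points of $E_i$ and (3.2) to points of $E_j$. Since $\chi$ oscillates by at most $\lambda$ on each interval, we get

$$(\tau_j-\rho)D-2\lambda-\eta\le(\tau_i+\rho)D+4\lambda .$$

Thus $D\le7\lambda/\rho$, and at most $8/\rho$ intervals meet both sets. Discard these intervals for all such pairs $i,j$. Their total length is at most $8k^2\lambda/\rho\le8\rho r$.

Let $I$ be a remaining interval that meets $E$, and let $\tau$ be the largest $\tau_i$ with $E_i\cap I\ne\emptyset$. By (3.1), the function

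$$\Phi(t)=(\tau+\rho)t-\chi(t)$$

is nondecreasing on $\operatorname{cl}(E\cap I)$. For each nonempty $E_i\cap I$, let $I_i$ be its closed convex hull. Since $\tau_i\ge\tau-3\rho$, inequality (3.2) shows that $\Phi$ increases by at most $5\rho\operatorname{meas}I_i+\eta$ between the endpoints of $I_i$.

The union of the $I_i$ has at most $k$ components. Cover each component by a minimal subfamily of the $I_i$. No point then lies in more than two members of the subfamily. Hence the increases of $\Phi$ across the components add up to at most $10\rho\lambda+k\eta\le11\rho\lambda$.

For each component, restrict $\Phi$ to the points of $\operatorname{cl}(E\cap I)$ in it. Extend this restriction to $\mathbb R$, linearly across gaps and by constants outside the component, and apply (F1) with threshold $\sqrt\rho$. After removing a set of total measure at most $22\sqrt\rho\,\lambda$, the part of $E\cap I$ in each component is straight with slope $\tau+\rho$. Summing over $I$ completes the proof. $\square$

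For the rest of this section, $S=S_1\times\dots\times S_d\subset S_C$ is a product of nondegenerate closed intervals, possibly unbounded, and $R>0$. The letter $c$ and the symbol $O(\cdot)$ refer to constants depending only on the dimensions and on $Z,M,S,R$. The meaning of "small" depends on the same quantities.

The convex–concave function

$$L(z,s,\zeta)=\ell(z,s)-\langle s,\zeta\rangle-\tfrac12|s|^2$$

has a saddle point $(z(\zeta),s(\zeta))$ on $Z\times S$ for every $\zeta\in\mathbb R^d$. The component $s(\zeta)$ is unique. We take $z(\zeta)$ of least norm, which is a Borel choice. The saddle value is the Moreau envelope

$$v(\zeta)=\max_{s\in S}\{W(s)-\langle s,\zeta\rangle-\tfrac12|s|^2\}=\min_\xi\{\varphi_S(\xi)+\tfrac12|\xi-\zeta|^2\}.$$

Thus $v$ is convex, $\nabla v=-s$ is 1-Lipschitz, and $0\preceq\nabla^2v\preceq\mathrm{Id}$ almost everywhere (see [13]). Since $s(\zeta)$ is the projection of $F(z(\zeta))-\zeta$ onto $S$, we have $|s|\le c$ on $\mathbb B_{R+2}$.

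The *face of $\zeta$* is the face of $Z$ that contains $z(\zeta)$ in its relative interior. If $T$ is the linear subspace parallel to this face, then $z=z(\zeta)$ and $s=s(\zeta)$ satisfy

$$\nabla_z\ell(z,s)\perp T,\qquad\langle F(z)-\zeta-s,\ s'-s\rangle\le0\quad(s'\in S).\tag{3.3}$$

Fix a unit vector $e\in\mathbb R^d$ and a small $\rho>0$, and define

$$K_0=1/\rho,\qquad K_{j+1}=K_j^\kappa .$$

Let $\pi_j=\pi_j(\zeta)$ be the projection of $\mathbb R^d$ onto the coordinates $i$ for which $\operatorname{dist}(s_i(\zeta),\partial S_i)\ge K_j^{-8}$. The distance to the empty set is $+\infty$. Let $A:T\to\mathbb R^d$ be the restriction of $\nabla F(z)$, and let $B\succeq0$ be the operator on $T$ defined by the quadratic form $\nabla^2_z\ell(z,s)$.

The linearized optimality system may be arbitrarily ill-conditioned. The next lemma gives an approximate solution whose residual is far smaller than the reciprocal of its norm.

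**Lemma 3.2.** *For every $\zeta$ there are $j\in\{0,\dots,N\}$ and $u\in T$ such that, with $\dot s=\pi_j(Au-e)$,*

$$|u|\le K_j,\qquad|Bu+A^*\dot s|\le K_{j+1}^{-1},\qquad\tau(\zeta):=\langle Bu,u\rangle+|\dot s|^2\le1 .\tag{3.4}$$

*Proof.* The operators $B_j=B+A^*\pi_jA$ increase with $j$. Let $n_j$ be the number of eigenvalues of $B_j$ that are at least $K_j^{-2}$. If $B_j$ has an eigenvalue in $[K_{j+1}^{-2},K_j^{-2})$, then $n_{j+1}>n_j$. Since $\dim T\le N$, there is a first $j\le N$ for which $B_j$ has no eigenvalue in this interval.

Put $\omega=A^*\pi_je$. For $u'\in T$ we have

$$\langle\omega,u'\rangle^2\le|\pi_jAu'|^2\le\langle B_ju',u'\rangle .$$

Work in an orthonormal eigenbasis of $B_j$, with eigenvalues $\lambda_i$. The last inequality shows that $\omega_i=0$ when $\lambda_i=0$, and that $\sum_{\lambda_i>0}\omega_i^2/\lambda_i\le1$.

Set $u_i=\omega_i/\lambda_i$ if $\lambda_i\ge K_j^{-2}$, and $u_i=0$ otherwise. Then $|u|\le K_j$, and the choice of $j$ gives $|B_ju-\omega|\le K_{j+1}^{-1}$. Finally, $Bu+A^*\dot s=B_ju-\omega$, and

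$$\tau(\zeta)=\langle B_ju,u\rangle-2\langle\omega,u\rangle+|\pi_je|^2=|\pi_je|^2-\langle B_ju,u\rangle\le1 .\qquad\square$$

We call this $j$ the *level of $\zeta$*. The level and $\tau$ are Borel functions of $\zeta$.

The vector $\dot s$ leaves unchanged the multipliers that are close to $\partial S_i$. We now show that these multipliers do move slowly at most points.

**Lemma 3.3.** *There is a measurable set $X$ with $\operatorname{meas}X\le c\rho$ such that, for $\zeta\in\mathbb B_{R+1}\setminus X$, $0\le j\le N$ and $|h|\le K_j^{-9}$,*

$$\big|(\mathrm{Id}-\pi_j(\zeta))\big(s(\zeta+he)-s(\zeta)\big)\big|\le K_j^{-3}|h|.\tag{3.5}$$

*Proof.* Fix $j$ and write $K=K_j$. Put

$$Y_i=\{\zeta\in\mathbb B_{R+2}\mid\operatorname{dist}(s_i(\zeta),\partial S_i)<2K^{-8}\},\qquad\nu=\sum_i|\partial_es_i|\,\mathbf 1_{Y_i}.$$

From $0\preceq\nabla^2v\preceq\mathrm{Id}$ we get $|\partial_es_i|^2\le\partial_i^2v=-\partial_is_i$ almost everywhere. On each line parallel to the $i$-th axis, $s_i$ is Lipschitz and nonincreasing, so the integral of $(-\partial_is_i)\mathbf 1_{Y_i}$ over that line is at most $4K^{-8}$. Fubini's theorem and the Cauchy–Schwarz inequality give $\int\nu\le cK^{-4}$.

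Since $s$ is 1-Lipschitz, the segment from $\zeta$ to $\zeta+he$ lies in $Y_i$ for each coordinate $i$ omitted by $\pi_j(\zeta)$. So the left side of (3.5) is at most $|\int_0^h\nu(\zeta+te)\,dt|$. Apply (F1) to a primitive of $\nu$ on each line parallel to $e$. It follows that (3.5) holds outside a set of measure at most $cK^3K^{-4}\le c\rho$. Take the union of these sets over $j$. $\square$

The following lemma uses convexity to bound the increments of $\partial_ev$ from both sides. Its lower bound does not require the two solutions to be within $O(h)$ of each other.

**Lemma 3.4.** *Let $\zeta$ and $\zeta'=\zeta+he$ belong to $\mathbb B_{R+1}\setminus X$ and have the same face and the same level $j$. Let $0<h\le K_j^{-9}$ and $\bar\tau=(\tau(\zeta)+\tau(\zeta'))/2$. Then*

$$\partial_ev(\zeta')-\partial_ev(\zeta)\le(\bar\tau+\rho/2)h.\tag{3.6}$$

*If in addition $|z(\zeta')-z(\zeta)|\le K_j^{-4}$, then*

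$$\partial_ev(\zeta')-\partial_ev(\zeta)\ge(\bar\tau-\rho/2)h-2K_{j+1}^{-1}.\tag{3.7}$$

*Proof.* Write $K=K_j$, and let $(z,s)$ and $(z',s')$ be the saddle points at $\zeta$ and $\zeta'$. Until the last step we allow $h$ to have either sign. With $u,\dot s$ from Lemma 3.2 at $\zeta$, put

$$\hat z=z+hu,\qquad\hat s=s+h\dot s .$$

Since $|u|\le K$, $|\dot s|\le1$ and $\dot s=\pi_j\dot s$, we have $\hat z\in U$ and $\hat s\in S$. Also $z'-\hat z\in T$.

By (3.3), $\langle\nabla_z\ell(z,s),u\rangle=0$ and $\langle F(z)-\zeta-s,\dot s\rangle=0$. Moreover $\langle\dot s,Au-e\rangle=|\dot s|^2$. Taylor's formula therefore gives

$$L(\hat z,\hat s,\zeta')=v(\zeta)+h\,\partial_ev(\zeta)+\tfrac12\tau(\zeta)h^2+O(K^3|h|^3).\tag{3.8}$$

We first bound $v(\zeta')$ from above. Convexity of $\ell(\cdot,s')$ and (3.3) at $\zeta'$ give $v(\zeta')\le L(\hat z,s',\zeta')$. Concavity in the multiplier then gives

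$$v(\zeta')\le L(\hat z,\hat s,\zeta')+\langle F(\hat z)-\zeta'-\hat s,\ s'-\hat s\rangle .$$

Here

$$F(\hat z)-\zeta'-\hat s=(F(z)-\zeta-s)+h(\mathrm{Id}-\pi_j)(Au-e)+O(K^2h^2).$$

Take the inner product of each term with $s'-\hat s$. The first is nonpositive by (3.3). The second is at most $cK^{-2}h^2$ by (3.5). The third is $O(K^2|h|^3)$, because $|s'-\hat s|\le2|h|$. Together with (3.8), this yields

$$v(\zeta')\le v(\zeta)+h\,\partial_ev(\zeta)+\tfrac12\tau(\zeta)h^2+cK^{-2}h^2.\tag{3.9}$$

For the lower bound, the saddle point property and the convexity of $\ell(\cdot,\hat s)$ give

$$v(\zeta')\ge L(z',\hat s,\zeta')\ge L(\hat z,\hat s,\zeta')+\langle\nabla_z\ell(\hat z,\hat s),z'-\hat z\rangle .$$

Since the second derivatives are Lipschitz, the projection of $\nabla_z\ell(\hat z,\hat s)$ onto $T$ equals $h(Bu+A^*\dot s)+O(K^2h^2)$. If $|z'-z|\le K^{-4}$, then $|z'-\hat z|\le2K^{-4}$, and (3.4) and (3.8) give

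$$v(\zeta')\ge v(\zeta)+h\,\partial_ev(\zeta)+\tfrac12\tau(\zeta)h^2-cK^{-2}h^2-K_{j+1}^{-1}|h|.\tag{3.10}$$

For small $\rho$ we have $cK^{-2}\le\rho/4$. Add (3.9) to the same inequality with $\zeta$ and $\zeta'$ interchanged, and divide by $h>0$. This gives (3.6). In the same way, (3.10) gives (3.7). $\square$

We can now prove the central estimate.

**Proposition 3.5.** *For every unit vector $e$ and $0<h\le1$,*

$$\int_{\mathbb B_R}|\partial_e^2v(\zeta+he)-\partial_e^2v(\zeta)|\,d\zeta\le c\,h^\gamma .\tag{3.11}$$

*Proof.* The integrand is at most one, so we may assume that $h$ is small. Choose $\rho=h^{2\gamma}$, so that $h=K_{N+1}^{-3}$.

Fix a line $t\mapsto\zeta_0+te$, identify its points with their parameters, and put $\chi(t)=\partial_ev(\zeta_0+te)$. This function is nondecreasing and 1-Lipschitz.

Fix a face and a level $j$, and write $K=K_j$. Cover the part of the line in $\mathbb B_{R+1}$ by at most $cK^9$ intervals of length $r=K^{-9}$. In one such interval, consider the points of $\mathbb B_{R+1}\setminus X$ with the given face and level. Divide them into classes $E_i$ so that, on each class, $z(\zeta)$ stays in a set of diameter at most $K^{-4}$ and $\tau(\zeta)$ is within $\rho/2$ of a number $\tau_i\in[0,1]$. This can be done with

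$$k\le cK^{4N+1}\le K^{4N+2}$$

classes. By Lemma 3.4, conditions (3.1) and (3.2) hold with

$$\eta=2K^{-12N-20}\le\tfrac12K^{-12N-18}\le\frac{\rho^3r}{2k^3}.$$

Apply Lemma 3.1, and do the same for all intervals, faces and levels. We obtain at most $cK_N^{12N+17}\le K_{N+1}$ straight sets. They cover the part of the line in $\mathbb B_{R+1}\setminus X$, up to a set of measure at most $c\sqrt\rho$.

Let $E,E'$ be two of these sets, possibly equal, with slopes $\tau,\tau'$. Almost everywhere on $E$ we have $|\chi'-\tau|\le\sqrt\rho$, and similarly on $E'$. If $|\tau-\tau'|\le3\sqrt\rho$, it follows that

$$|\chi'(t+h)-\chi'(t)|\le5\sqrt\rho\quad\text{for almost every }t\in E\cap(E'-h).$$

Suppose instead that $|\tau-\tau'|>3\sqrt\rho$. Any two points $t,t'\in E\cap(E'-h)$ satisfy

$$|\tau-\tau'|\,|t'-t|\le2\sqrt\rho\,|t'-t|+2h,$$

because $\chi$ is 1-Lipschitz. In this case $E\cap(E'-h)$ has diameter at most $2h/\sqrt\rho$.

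Consequently, the integral of $|\chi'(t+h)-\chi'(t)|$ over the part of the line in $\mathbb B_R$ is at most

$$c\sqrt\rho+2K_{N+1}^2h/\sqrt\rho+2\operatorname{meas}\{t\mid\zeta_0+te\in X\}.$$

The middle term is at most $2\sqrt\rho$. Integrating over the lines that meet $\mathbb B_R$ and using Lemma 3.3, we obtain the bound $c\sqrt\rho=ch^\gamma$. $\square$

At points $\zeta$ where $\nabla v$ is differentiable, put

$$\mathcal R(\zeta,h)=v(\zeta+h)-v(\zeta)-\langle\nabla v(\zeta),h\rangle-\tfrac12\langle\nabla^2v(\zeta)h,h\rangle,\qquad\varrho(\zeta,t)=t^{-2}\max_{|h|\le t}|\mathcal R(\zeta,h)|.$$

On the remaining null set put $\varrho=+\infty$.

**Corollary 3.6.** *For $0<t\le1$,*

$$\operatorname{meas}\{\zeta\in\mathbb B_R\mid\varrho(\zeta,t)>t^\theta\}\le c\,t^\theta .$$

*Proof.* Taylor's formula with integral remainder and (3.11) give

$$\int_{\mathbb B_R}|\mathcal R(\zeta,h)|\,d\zeta\le c|h|^{2+\gamma}\qquad(h\in\mathbb B_1).$$

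For almost every $\zeta$, the function $\mathcal R(\zeta,\cdot)$ is $2t$-Lipschitz on $\mathbb B_t$ and $\varrho=\varrho(\zeta,t)\le1$. Hence $|\mathcal R(\zeta,\cdot)|\ge\varrho t^2/2$ at all points of $\mathbb B_t$ within distance $\varrho t/4$ of a maximum point. This gives

$$\varrho(\zeta,t)^{d+1}\le c\,t^{-d-2}\int_{\mathbb B_t}|\mathcal R(\zeta,h)|\,dh .$$

Therefore $\int_{\mathbb B_R}\varrho(\zeta,t)^{d+1}d\zeta\le ct^\gamma$. Since $\gamma=(d+2)\theta$, Chebyshev's inequality gives the result. $\square$

It remains to pass from the envelope back to $\varphi_S$.

**Proposition 3.7.** *For $0<\delta<1$, the points $\xi\in\mathbb B_R$ that satisfy $\partial\varphi_S(\xi)\cap\mathbb B_R\ne\emptyset$ and are not $\delta$-regular for $\varphi_S$ lie in a set of measure at most $c\delta^\alpha$.*

*Proof.* We may assume that $\delta$ is small. The function $\psi=\frac12|\cdot|^2-v$ is the conjugate of $\varphi_S+\frac12|\cdot|^2$, and $\nabla\psi$ is 1-Lipschitz. Every $\xi\in\mathbb B_R$ with a subgradient in $\mathbb B_R$ has the form $\nabla\psi(\zeta)$ with $\zeta\in\mathbb B_{2R}$.

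Apply Corollary 3.6 on $\mathbb B_{2R}$ with $t=2^{-i}\sqrt\delta$, $i\ge0$. Outside a set of measure at most $c\delta^{\theta/2}$ we obtain

$$|\mathcal R(\zeta,k)|\le8|k|^{2+\theta}\qquad(|k|\le\sqrt\delta).\tag{3.12}$$

The image of the excluded set under $\nabla\psi$ has measure at most $c\delta^\alpha$. By the area formula [7], the same holds for the image of the set of $\zeta\in\mathbb B_{2R}$ at which $\nabla^2\psi$ has an eigenvalue smaller than $\delta^\alpha$.

It suffices to show that $\xi=\nabla\psi(\zeta)$ is $\delta$-regular when (3.12) holds and $D:=\nabla^2\psi(\zeta)\succeq\delta^\alpha\mathrm{Id}$. Conjugacy gives

$$\varphi_S(\xi+h)-\varphi_S(\xi)-\langle\zeta-\xi,h\rangle+\tfrac12|h|^2=\sup_k\{\langle h,k\rangle-\tfrac12\langle Dk,k\rangle+\mathcal R(\zeta,k)\}.\tag{3.13}$$

The expression in braces is concave in $k$ and vanishes at $k=0$.

Let $0<|h|\le\delta$ and put $r=4\delta^{-\alpha}|h|$. For small $\delta$ we have $r\le\sqrt\delta$ and $8r^\theta<\delta^\alpha/4$. By (3.12), the expression in braces is negative when $|k|=r$, so the supremum may be restricted to $\mathbb B_r$. This ball also contains $D^{-1}h$. Hence the right side of (3.13) differs from $\frac12\langle D^{-1}h,h\rangle$ by at most

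$$8r^{2+\theta}\le512\,\delta^{-3\alpha}|h|^{2+5\alpha}\le512\,\delta^\alpha|h|^{2+\alpha}\le|h|^{2+\alpha}.$$

Thus $\xi$ is $\delta$-regular, with $\nabla^2\varphi_S(\xi)=D^{-1}-\mathrm{Id}$. $\square$

## 4. Stability analysis

Throughout this section $\Lambda$ is admissible, $\Omega=\Omega(R,\Lambda)$, and $\alpha$ is given by (2.2). Constants depend only on the dimensions and on $Z,C,M,R,\Lambda$. They depend on $f$ and $g$ only through the bound $M$.

Our first result is a quantitative form of Alexandrov's theorem.

**Theorem 4.1.** *Assume (A). For every $\delta\in(0,1)$ there is a set $E_\delta$ with $\operatorname{meas}E_\delta\le c\delta^\alpha$ such that every point of $\Omega\setminus E_\delta$ is $\delta$-regular for $\varphi$. Moreover,*

$$\|\nabla^2\varphi(\xi)-\nabla^2\varphi(\xi')\|\le36|\xi-\xi'|^\alpha\tag{4.1}$$

*whenever $\xi,\xi'\in\Omega\setminus E_\delta$ and $|\xi-\xi'|\le\delta/2$.*

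*Proof.* We may assume that $\delta$ is small and, after enlarging $R$, that $\Lambda\subset\mathbb B_R$. If $C=\mathbb R^m_+$, then $S_C$ is a product of intervals and Proposition 3.7 applies directly.

For a general cone, cover the weights of $\Lambda$ by finitely many closed cubes whose concentric doubles lie in $\Sigma$. For each doubled cube $\Gamma$, apply Proposition 3.7 to $S=\mathbb R^p\times\mathbb R^l_+\times\Gamma$, with $2\delta$ in place of $\delta$. Let $E_\delta$ be the union of the exceptional sets.

Let $\xi\in\Omega\setminus E_\delta$ and choose $s\in\Lambda$ with $-s\in\partial\varphi(\xi)$. Choose an original cube containing the weight of $s$, and let $\Gamma$ and $S$ correspond to it. By Lemma 2.2, $-s\in\partial\varphi_S(\xi)$, so $\xi$ is $2\delta$-regular for $\varphi_S$. By (2.3), at every point of $\xi+\mathbb B_\delta$ the supremum in (2.1) is attained at a multiplier with weight in $\operatorname{int}\Gamma$. This multiplier is a local maximizer over $S_C$, and by concavity it is a global one. Hence $\varphi=\varphi_S$ on $\xi+\mathbb B_\delta$, and $\xi$ is $\delta$-regular for $\varphi$.

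To prove (4.1), put $r=|\xi-\xi'|$. The Taylor polynomials at $\xi$ and $\xi'$ differ by at most $9r^{2+\alpha}$ on $\xi+\mathbb B_r$, and (F2) applies. $\square$

We now perturb the data. Only their values are required to be close.

**Theorem 4.2.** *Let $(f,g)$ and $(\tilde f,\tilde g)$ satisfy (A) with the same $Z$, $C$ and $M$, and let $\varphi$ and $\tilde\varphi$ be their frontier functions. Assume that $0<\varepsilon<1$ and*

$$|(f,g)(z)-(\tilde f,\tilde g)(z)|\le\varepsilon\qquad(z\in Z).$$

*Then, for all $\xi\in\Omega$ outside a set of measure at most $c\varepsilon^{\alpha/3}$, both functions are twice differentiable at $\xi$ and*

$$|\varphi(\xi)-\tilde\varphi(\xi)|+|\nabla\varphi(\xi)-\nabla\tilde\varphi(\xi)|+\|\nabla^2\varphi(\xi)-\nabla^2\tilde\varphi(\xi)\|\le c\,\varepsilon^{\alpha/3}.\tag{4.2}$$

*Proof.* We may assume that $\varepsilon$ is small. Put $\delta=\varepsilon^{1/3}$. The dual functions satisfy $|W(s)-\tilde W(s)|\le\varepsilon(1+|s|)$. By Lemma 2.2, for every $\xi'$ we have

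$$\tilde\varphi(\xi')\le\varepsilon+\sup_{|h|\le\varepsilon}\varphi(\xi'+h),$$

and

$$\tilde\varphi(\xi')\ge\varphi(\xi')-\varepsilon(1+|s|)\qquad\text{whenever }-s\in\partial\varphi(\xi').$$

Let $\xi\in\Omega\setminus E_\delta$. By (2.3), the subgradients of $\varphi$ on $\xi+\mathbb B_{\delta/2}$ are bounded by $c$. The two inequalities therefore give

$$|\varphi-\tilde\varphi|\le c\varepsilon\quad\text{on }\xi+\mathbb B_{\delta/4}.\tag{4.3}$$

In particular, $\tilde\varphi$ has a subgradient $-\tilde s$ at $\xi$. For $|h|\le\delta/4$, (4.3) and the $\delta$-regularity of $\xi$ give

$$\langle-\tilde s-\nabla\varphi(\xi),h\rangle\le2\delta^{2-\alpha}+c\varepsilon .$$

Thus $\operatorname{dist}(\tilde s,\Lambda)\le c\delta^{1-\alpha}$. So $\tilde s$ lies in a fixed admissible neighborhood $\Lambda'$ of $\Lambda$ relative to $S_C$.

Apply Theorem 4.1 to $\tilde\varphi$ and $\Lambda'$. After removing a further set of measure at most $c\delta^\alpha$, the point $\xi$ is $\delta$-regular for both functions. By (4.3), their Taylor polynomials at $\xi$ differ by at most $c\delta^{2+\alpha}$ on $\xi+\mathbb B_{\delta/4}$. Now (F2) gives (4.2). $\square$

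The next corollary expresses this result in terms of the perturbation map. For $\xi=(\bar x,\bar y')$ and $\bar h=(\bar u,\bar v')$ in $\mathbb R^d$, with $\varphi$ differentiable at $\xi$, put

$$\bar y=(\bar y',\varphi(\xi)),\qquad\bar v=(\bar v',\langle\nabla\varphi(\xi),\bar h\rangle).$$

We abbreviate $D^2Q(\bar x,\bar y,\bar u,\bar v)$ to $D^2Q[\xi,\bar h]$. We use the same notation for $G$, and for the perturbed problem with $\tilde\varphi$ in place of $\varphi$.

**Corollary 4.3.** *In Theorem 4.2, assume that the weights of $\Lambda$ lie in $\operatorname{int}\Sigma$. Then, for all $\xi\in\Omega$ outside a set of measure at most $c\varepsilon^{\alpha/3}$ and for all $\bar h$ and $x$,*

$$\begin{aligned}D^2Q[\xi,\bar h](x)&=\operatorname{Min}_CD^2G[\xi,\bar h](x)\\&=\big\{y\mid y_m=\langle\nabla\varphi(\xi),(x,y')\rangle+\tfrac12\langle\nabla^2\varphi(\xi)\bar h,\bar h\rangle\big\},\end{aligned}\tag{4.4}$$

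*and the same holds for the perturbed problem. If $(y',y_m)\in D^2Q[\xi,\bar h](x)$ and $(y',\tilde y_m)\in D^2\tilde Q[\xi,\bar h](x)$, then*

$$|y_m-\tilde y_m|\le c\,\varepsilon^{\alpha/3}\big(|\bar h|^2+|x|+|y'|\big).$$

*Proof.* We may assume that $\varepsilon$ is small. Let $\xi\in\Omega$ satisfy the conclusion of Theorem 4.2. At all points $(x,y')$ near $\xi$, the multipliers in $-\partial\varphi(x,y')$ have weights $\mu\in\operatorname{int}\Sigma$. The functional $(\mu,1)$ is positive on $C\setminus\{0\}$, and $(y',\varphi(x,y'))$ minimizes it over $G(x)+C$. This point therefore belongs to $Q(x)$. Conversely, $\operatorname{gph}Q\subset\operatorname{gph}\varphi$ because $e_m\in C$. So the two graphs agree near $(\bar x,\bar y)$.

The Taylor expansion of $\varphi$ now identifies $D^2Q[\xi,\bar h](x)$ with the hyperplane $\mathcal P$ in (4.4). Since $\operatorname{gph}Q\subset\operatorname{gph}G\subset\operatorname{epi}\varphi$, it also gives

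$$\mathcal P\subset D^2G[\xi,\bar h](x)\subset\mathcal P+\mathbb R_+e_m .$$

The hyperplane has a normal in $\operatorname{int}C^+$, so the minimal points of the middle set are exactly the points of $\mathcal P$.

By (4.2), the weight of $-\nabla\tilde\varphi(\xi)$ also lies in $\operatorname{int}\Sigma$, so the argument applies to the perturbed problem. The last assertion follows from (4.2) and (4.4). $\square$

Theorem 4.1 also bounds the size of the exceptional set in Alexandrov's theorem. The conclusion has the same form as the partial regularity theorem of Armstrong, Silvestre and Smart [3] for elliptic equations.

**Theorem 4.4.** *Assume (A). Let $\mathcal O$ be the set of $\xi\in\operatorname{int}\operatorname{dom}\varphi$ for which $-\partial\varphi(\xi)$ is admissible, so that $\mathcal O=\operatorname{int}\operatorname{dom}\varphi$ when $C=\mathbb R^m_+$. At every point of $\mathcal O$ outside a set of Hausdorff dimension at most $d-\alpha$, the function $\varphi$ has a second-order expansion with remainder $O(|h|^{2+\alpha})$.*

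*Proof.* The set $\mathcal O$ is open, so it suffices to consider a closed ball $V\subset\mathcal O$. Some neighborhood of $V$ lies in a set $\Omega(R,\Lambda)$. Put $\delta_k=2^{-k}$ and

$$V_k=\{\xi\in V\mid\xi+\mathbb B_{\delta_k/2}\subset E_{\delta_k}\}.$$

By comparison of volumes, a maximal $\delta_k$-separated subset of $V_k$ has at most $c\delta_k^{\alpha-d}$ points. The balls of radius $\delta_k$ about these points cover $V_k$. Hence the set of points that lie in infinitely many $V_k$ has Hausdorff dimension at most $d-\alpha$.

At any other point $\xi\in V$ we use the usual Campanato iteration. For all large $k$ there is a $\delta_k$-regular point within distance $\delta_k/2$ of $\xi$. Its Taylor polynomial $q_k$ satisfies $|\varphi-q_k|\le\delta_k^{2+\alpha}$ on $\xi+\mathbb B_{\delta_k/2}$. By (F2), the derivative of order $i\in\{0,1,2\}$ of $q_k-q_{k+1}$ at $\xi$ is $O(\delta_k^{2+\alpha-i})$. Thus $q_k$ converges to a polynomial $q$ of degree at most two, and $|\varphi-q|\le c\delta_k^{2+\alpha}$ on $\xi+\mathbb B_{\delta_k/2}$ for all large $k$. $\square$

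By Bronshtein's theorem [6], describing a general bounded Lipschitz convex function of $d$ variables to accuracy $\varepsilon$ takes on the order of $\varepsilon^{-d/2}$ bits. For our frontiers, second-order information saves a power of $\varepsilon$.

**Corollary 4.5.** *Let $C=\mathbb R^m_+$, and fix the dimensions and $Z,M,R,\Lambda$. For $0<\varepsilon<1$ there is a family of at most $\exp(c\varepsilon^{\alpha-d/2})$ functions such that, for every problem satisfying (A), one of them is within $\varepsilon$ of $\varphi$ on $\Omega$.*

*Proof.* Take $S=S_C$ and $R'=R+\max_\Lambda|s|$. For $\xi\in\Omega$ we have

$$\varphi(\xi)=\max_{|\zeta|\le R'}\{v(\zeta)-\tfrac12|\zeta-\xi|^2\},$$

with equality at $\zeta=\xi-s$ for $s\in\Lambda\cap(-\partial\varphi(\xi))$. It therefore suffices to approximate $v$ on $\mathbb B_{R'}$.

Cover this ball by grid cubes of diameter $t=\varepsilon^{1/(2+\theta)}$. If a cube contains a point with $\varrho(\zeta,t)\le t^\theta$, then $v$ is within $\varepsilon$ of a quadratic polynomial on that cube. By Corollary 3.6, the other cubes have total volume at most $ct^\theta$. Subdivide them into cubes of diameter comparable to $\sqrt\varepsilon$, on which $v$ is within $c\varepsilon$ of an affine function. The total number of pieces is at most

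$$c\big(t^{-d}+t^\theta\varepsilon^{-d/2}\big)\le c\,\varepsilon^{-d/2+\theta/(4+2\theta)}.$$

All coefficients are bounded, so each piece can be specified to accuracy $\varepsilon$ by $O(\log(2/\varepsilon))$ bits. The logarithm is absorbed because $\theta/(4+2\theta)>\alpha$. Rescaling $\varepsilon$ by a constant completes the proof. $\square$

We end by examining the limits of Theorem 4.2. The example in the Introduction shows that a bound on the second derivatives of the data is not enough. The next example shows that an exceptional set is needed even for quadratic data.

**Example 4.6.** Let $m=n=p=1$, $l=0$, $Z=[-1,1]^2$ and $f_t(w,a)=(tw-a)^2$, where $0\le t<1$. Then $\varphi_t(a)=\max\{|a|-t,0\}^2$ on $[-1,1]$. As $t\downarrow0$, the functions $f_t$ tend to $f_0$ together with all their derivatives. Nevertheless $\varphi_t''(0)=0$ for $t>0$, while $\varphi_0''(0)=2$.

The exponent must also deteriorate with the dimension. The construction below is modeled on Nesterov's Chebyshev–Rosenbrock function (see [8], [9]), with weights chosen to make it convex.

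**Theorem 4.7.** *Let $m=p=1$, $l=0$, $N\ge2$ and $Z=[-1,1]^N$. If Theorem 4.2 holds for these problems with an exponent $\beta$ in place of $\alpha/3$, then $\beta\le3^{-N}$.*

*Proof.* Let $k\ge2$ be an integer and let $\vartheta=1/80$. For $1\le j\le N$ put

$$k_j=k^{3^{j-1}},\qquad\lambda_j=\vartheta^jk_j^{-3},\qquad\sigma_j(t)=\sin(\pi k_jt).$$

Then $\lambda_1k_1^2=\vartheta/k$, and $\lambda_jk_j^2=\vartheta\lambda_{j-1}$ for $j\ge2$. Write $w_0=a$, $w_N=0$ and $r_j=w_j-\sigma_j(w_{j-1})$, and define

$$f=a^2+\sum_{j=1}^{N-1}\lambda_jr_j^2,\qquad\tilde f=a^2+\sum_{j=1}^{N}\lambda_jr_j^2 .$$

The derivatives of these functions up to order three are bounded on $U$ independently of $k$. Also $|f-\tilde f|\le\varepsilon:=\lambda_N=\vartheta^Nk^{-3^N}$.

On $U$ we have $|r_j|\le3$. The second derivative of $\lambda_jr_j^2$ in a direction $(h_0,\dots,h_{N-1})$, with $h_N=0$, is therefore

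$$2\lambda_j(h_j-\sigma_j'h_{j-1})^2-2\lambda_jr_j\sigma_j''h_{j-1}^2\ge\lambda_jh_j^2-80\lambda_jk_j^2h_{j-1}^2 .$$

These bounds telescope. The second derivatives of $f-a^2$ and $\tilde f-a^2$ are thus at least $-h_0^2/k$, and both problems satisfy (A) with a common $M$.

Clearly $\varphi(a)=a^2$ on $[-1,1]$, and $\Omega=[-1,1]$ for $R=1$ and $\Lambda=[-2,2]$. Put $\Delta=\tilde\varphi-\varphi$. By the preceding bound, $\Delta+a^2/(2k)$ is convex. Since $\partial_a^2(\tilde f-a^2)\le1/k$, the function $\Delta-a^2/(2k)$ is a minimum of concave functions and so is concave. Hence $\Delta$ has a Lipschitz derivative, and $|\Delta''|\le1/k$ almost everywhere.

Let $\Theta=\sigma_N\circ\dots\circ\sigma_1$. If $\Theta(a)=0$, then $\Delta(a)=0$. For any $w$ we have

$$|\Theta(a)|\le\sum_{j=1}^N|r_j|\prod_{i>j}\pi k_i,\qquad\prod_{i>j}k_i^2=\vartheta^{N-j}\lambda_j/\varepsilon .$$

The Cauchy–Schwarz inequality gives $\Theta(a)^2\le(2/\varepsilon)\sum_j\lambda_jr_j^2$. Therefore $\Delta\ge\varepsilon\Theta^2/2$.

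Each $\sigma_j$ maps at least $k_j$ nonoverlapping subintervals of $[-1,1]$ monotonically onto $[-1,1]$. So $\Theta$ does the same for at least $P=k_1\cdots k_N$ intervals $I$. On each of them $\Delta$ vanishes at an interior point and is at least $\varepsilon/2$ at both endpoints. It follows that

$$\int_{-1}^1|\Delta''|\ge\sum_I\frac{\varepsilon}{\operatorname{meas}I}\ge\frac{\varepsilon P^2}{2}=\frac{\vartheta^N}{2k}.$$

Since $|\Delta''|\le1/k$, we conclude that $|\Delta''|\ge\vartheta^N/(8k)$ on a set of measure at least $\vartheta^N/4$. This lower bound on the measure is independent of $k$, and $1/k$ is a constant multiple of $\varepsilon^{1/3^N}$. Letting $k\to\infty$ gives $\beta\le3^{-N}$. $\square$

## 5. Conclusion

For problems satisfying (A), and on the parts of the frontier specified above, the second-order derivative of the perturbation map depends Hölder continuously in measure on both the base point and the data. No nondegeneracy condition is needed.

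Two questions remain open. First, the reciprocal of our exponent grows like $\exp(O(N\log N))$ for fixed $d$, while Theorem 4.7 forces only exponential growth. Second, the right-hand sides of the nonlinear constraints were treated as parameters. Our estimates do not cover a single prescribed value of these right-hand sides.
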